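# Competitive Online Algorithms for the One-Warehouse Multiple-Retailer Problem and for Distribution Trees

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study the One-Warehouse Multiple-Retailer Problem (OWMR) when demands are announced over time and no solution may order items for a demand before its announcement. Orders are uncapacitated and have time-invariant setup costs. Earlier competitive algorithms for joint replenishment and multi-level aggregation do not allow the warehouse to keep stock. We give a deterministic polynomial-time algorithm for OWMR that is 10-competitive, and 16-competitive if demands may be backlogged. Warehouse and retailer holding costs may be independent, demand-specific and arbitrary monotone functions. On distribution trees with $k$ echelons and stock at every node, the ratio is $O(k^2)$ if offline subproblems are solved exactly, and $2^{O(k)}$ in polynomial time. In contrast, the time-reversed OWMR, which is equivalent offline, has competitive ratio $\Omega(\log T/\log\log T)$ over $T$ periods.

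**KEYWORDS.** online algorithm, one-warehouse multiple-retailer, multi-echelon inventory

## 1. Introduction

In the *One-Warehouse Multiple-Retailer Problem* (OWMR), items travel from a supplier to a warehouse and from there to retailers. Each shipment has a setup cost, and items incur holding costs wherever they wait. The approximation algorithms for this problem need all demands of the horizon in advance. A planner usually knows only the demands announced so far. We ask how much is lost by planning with this information.

The question has been answered up to constant factors for the *Joint Replenishment Problem* (JRP), in which the warehouse keeps no stock. There, an item is ordered and delivered in one step, and the price of delivering early is a sum over the demands. In OWMR, an item ordered today may leave the warehouse much later, in a shipment shared with other items. A warehouse order thus commits the planner to future retailer orders before he knows which other demands could share them.

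### 1.1. Related works

Levi et al. (2006) obtained a primal-dual 2-approximation for JRP using a "wave" that moves backward in time. For OWMR, Levi et al. (2008) gave a 1.8-approximation by LP rounding, and Gayon et al. (2017) gave a combinatorial 2-approximation. Both relate the holding costs of the two levels. Our starting point is the paper of Pedrosa (n.d.), who separated these costs and gave a primal-dual 5-approximation. In his model, a demand whose two holding costs are unrelated must have a subadditive warehouse cost. For $k$ echelons, Stauffer (2018) obtained a $(2k-1)$-approximation under structural assumptions on the holding costs. All of these algorithms are offline.

Buchbinder et al. (2008) gave a 3-competitive algorithm for JRP with backlog costs only. No deterministic algorithm for that problem has ratio below 2.754 (Bienkowski et al., 2014). With both holding and backlog costs, Moseley et al. (2025) obtained ratio 30 when all demands share their cost functions. Azar and Lewkowicz (2025) obtained ratio 16 for demand-specific functions, and Shmoys et al. (2026) obtained ratio 5.

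On trees of depth $k$, the problem with backlog costs only is called *multi-level aggregation* (Bienkowski et al., 2020). Ratio $O(k)$ was obtained for deadlines by Buchbinder et al. (2017) and McMahan (2021). For general backlog costs, the ratio $O(k^2)$ of Azar and Touitou (2019) was improved to $2k$ by Ahmadian et al. (2026). Azar and Iluz (2026) allow arbitrary penalty functions, with a randomized ratio that grows with the number of demands. In all of these online models, an item crosses the whole tree at a single moment.

### 1.2. Formal definition

A distribution system is a rooted tree. The root orders from an external supplier, and every other node orders from its parent. The depth $\delta(v)$ is the number of nodes on the path from the root to $v$, and $k$ is the largest depth. OWMR is the case $k=2$. There are periods $1,\dots,T$. An *order* $(v,s)$ is placed by node $v$ in period $s$, arrives at once, carries any number of items, and costs $K_v>0$.

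A demand $q$ has a location in the tree, an *announcement* period $a_q$ and a *due* period $t_q\ge a_q$. Let $v_1,\dots,v_m$ be the path from the root to its location. A *route* for $q$ is a sequence $s=(s_1,\dots,s_m)$ with
$$a_q\le s_1\le\dots\le s_m\le T .$$
It uses the orders $(v_j,s_j)$ and has a cost $h^q(s)$, defined in Section 2. A solution gives each demand a route. It pays the route costs, and it pays once for each order used. The minimum cost of a solution is OPT.

An online algorithm knows the tree and the setup costs. It learns $q$ and its cost functions at the start of period $a_q$. In each period it decides irrevocably which orders to place and which items they carry. It is *$c$-competitive* if its cost is always at most $c\cdot\mathrm{OPT}$. As in the online models above, the constraint $s_1\ge a_q$ also binds the optimum. The offline problem is the case in which every $a_q$ equals 1.

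### 1.3. Our results

Under the monotone cost model of Section 2, we obtain the following deterministic algorithms.

- For OWMR, a polynomial-time algorithm that is 10-competitive without backlogging and 16-competitive with it (Theorem 2).
- For trees of depth $k$, with backlogging, a $(3k+1)^2/2$-competitive algorithm (Theorem 1). It solves offline subproblems exactly, and we do not claim that it runs in polynomial time.
- For the same trees, a polynomial-time algorithm with ratio $O(k^3 13^k)$, a constant for each fixed number of echelons (Theorem 3).

To our knowledge, these are the first competitive algorithms for distribution systems of this kind with intermediate stock. They need no subadditivity and no relation between the holding costs of different nodes. We do not know the optimal dependence on $k$.

One might hope to obtain an online algorithm by reversing time, so that the wave moves with the clock. The problem of Buchbinder et al. (2008) is the mirror image of JRP in this sense. We show that the mirror image of OWMR with independent holding costs has no constant competitive ratio, even with one retailer, additive costs and randomization (Theorem 4).

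We use two known techniques. The first is to let a node that orders invest its setup cost in counters of its descendants, and to charge a later order to this investment (Azar and Touitou, 2019; McMahan, 2021; Ahmadian et al., 2026). The second is to use a prize-collecting subproblem to choose between serving a demand and prepaying its delay (Azar and Touitou, 2020).

The new difficulty is that our subproblems buy *future* orders, so many of them may be charged to the same future order of the optimum. We show that it suffices to charge only subproblems that look at most $k$ of their node's activations ahead. This bounds the number of charges.

Section 2 gives the cost model and Section 3 the subproblem. The algorithm is in Section 4 and its analysis in Section 5. Section 6 treats running time, and Section 7 proves the lower bound.

## 2. Holding cost model

The cost of a route is
$$h^q(s)=\sum_{j=1}^{m-1} f^q_j(s_j,s_{j+1})+g^q(s_m)+p^q(s_m).$$
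Here $f^q_j$ is the cost of holding the items at $v_j$, $g^q$ is the cost of holding them at their destination, and $p^q$ is the backlog cost. The demanded quantity is absorbed in these functions. Setup costs are integers, and the functions take nonnegative integer or infinite values. We require:

1. $f^q_j(r,r)=0$.
2. If $[r,s]\subseteq[r',s']$, then $f^q_j(r,s)\le f^q_j(r',s')$.
3. $g^q$ is nonincreasing, and $g^q(s)=0$ for $s\ge t_q$.
4. $p^q$ is nondecreasing, and $p^q(s)=0$ for $s\le t_q$.

Backlogging is forbidden by setting $p^q(s)=\infty$ for $s>t_q$. For $k=2$ this gives Pedrosa's model without his fourth assumption. The normalization $g^q(t_q)=0$ only removes a cost that every solution pays.

Let $d_q\in[t_q,T]$ be the last period in which $p^q$ is finite. For $\tau\le d_q$ and a route $s$ with $s_1=\tau$, define the *remaining cost*
$$e^q_\tau(s)=h^q(s)-p^q(\tau)\ge 0 .$$

**Lemma 1.** *Let $s$ be a route with $s_1\le\tau\le d_q$, and let $\hat s_j=\max\{s_j,\tau\}$. Then $e^q_\tau(\hat s)\le h^q(s)$.*

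*Proof.* Each interval $[\hat s_j,\hat s_{j+1}]$ is a single point or is contained in $[s_j,s_{j+1}]$. Also $g^q(\hat s_m)\le g^q(s_m)$. Finally, $p^q(\hat s_m)-p^q(\tau)$ is zero if $s_m\le\tau$, and is at most $p^q(s_m)$ otherwise. □

## 3. A planning problem

The algorithm has an integer parameter $w\ge1$. We multiply all costs by $w$, so that every finite cost is a multiple of $w$. Let $\bar K=\sum_vK_v$. For a set $O$ of orders, let $K(O)$ be their total cost.

We represent backlog by unit *tokens*. For $t_q\le\theta<d_q$, demand $q$ has $p^q(\theta+1)-p^q(\theta)$ tokens *dated* $\theta$. It also has $3\bar Kd_q+1$ tokens dated $d_q$, which stand for an infinite cost. Thus, for $s\le d_q$, exactly $p^q(s)$ tokens of $q$ are dated before $s$.

The *planning problem* of period $\tau$ receives two nonnegative integers for each demand: a penalty $y_q$ and a *fund* $\phi_q$. Demands with $y_q=0$ are ignored. A *plan* accepts a set $Q$ of the other demands and rejects the rest. It gives each $q\in Q$ a route $s^q$ with $s^q_1=\tau$. Let $O$ be the set of orders later than $\tau$ used by these routes. The value of the plan is
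$$K(O)+\sum_{q\in Q}\big(e^q_\tau(s^q)-w\phi_q\big)^+ + w\sum_{q\notin Q}y_q, \tag{1}$$
where $x^+=\max\{x,0\}$. Orders of period $\tau$ are free here, because the algorithm pays for them separately.

Let $\Pi(y)$ be the minimum of (1), and let $z(y)=\Pi(y)/w$. Then $z(y)$ is an integer and $z(0)=0$. Increasing one penalty by 1 increases $z$ by 0 or 1.

## 4. Online algorithm

A demand is *open* from its announcement until it receives a route, and is *closed* afterwards. Its fund starts at zero and its tokens start *unpaid*.

Each node $v$ has a counter, initially zero, and is *full* when the counter equals $K_v$. To *deposit* a token of $q$ is to mark it paid and add 1 to the counter of the highest non-full node on the path of $q$. Counters are reset only at the end of a period, when all full nodes are reset together. Hence the ancestors of a full node are full.

In each period $\tau$ we run the following steps.

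1. While some open demand has an unpaid token dated $\tau$ and a non-full node on its path, deposit that token. Every open demand that still has an unpaid token dated $\tau$ now has a full path. Close it with the route $(\tau,\dots,\tau)$.
2. For $j=1,\dots,k$, *explore* every full node of depth $j$.
3. Place the order $(v,\tau)$ for every full node $v$, and reset its counter to zero. Also place the orders booked for period $\tau$ by earlier plans.

### 4.1. Exploring a node

The exploration $(v,\tau)$ spends a budget $K_v$ on deposits and on one plan.

1. Set $n\leftarrow0$ and $y\leftarrow0$. List the unpaid tokens of the open demands in the subtree of $v$ by date, grouping tokens of equal date by demand.
2. Scan the list. For a token of demand $q$:
   - if the path of $q$ has a non-full node, deposit the token and increase $n$ by 1;
   - otherwise, *set the token aside* and increase $y_q$ by 1.

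   Stop as soon as $n+z(y)=K_v$, or when the list ends.
3. Take an optimal plan for $y$ and book its orders. Close the accepted demands with their routes. For each rejected demand $q$, mark its set-aside tokens paid and add $y_q$ to $\phi_q$.

Each token increases $n+z(y)$ by at most 1, so $n+z(y)\le K_v$ throughout. Deposits go to proper descendants of $v$. A demand with $y_q>0$ has a full path, so the orders of period $\tau$ on its route are indeed placed. At the end of an exploration, every scanned token is paid or belongs to a closed demand. In particular, no token is scanned twice.

## 5. Analysis

Let $N$ be the number of deposits made in Step 1 of the periods, that is, outside explorations. We bound the cost of the algorithm in terms of $N$, and then bound $N$ in terms of OPT. For an exploration $E$, let $n_E$ and $z_E$ be the final values of $n$ and $z(y)$.

**Lemma 2.** *Every demand $q$ is closed by period $d_q$.*

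*Proof.* In one period, at most $\bar K$ tokens are deposited. By (1), an exploration $E$ moves at most $z_E$ tokens into funds, so at most $\bar K$ further tokens are paid. If $q$ were open at the end of period $d_q$, all its $3\bar Kd_q+1$ tokens dated $d_q$ would have been paid. This is impossible. □

**Lemma 3.** *The algorithm pays at most $(2k+w+1)N$. Without backlogging, it pays at most $(k+w)N$.*

*Proof.* Let $D$ be the total number of deposits, let $Z=\sum_Ez_E$, and let $Y$ be the total added to funds. By (1), $Y\le Z$.

Think of each deposit made outside an exploration as creating a coin in the counter. A full node $v$ holds $K_v$ coins. Its exploration $E$ moves $n_E$ of them to deeper nodes and destroys the other $K_v-n_E\ge z_E$. A coin enters at most $k$ counters and is destroyed at most once. Hence $D\le kN$ and $Z\le N$. The orders of full nodes cost at most $D$.

Suppose $q$ is closed in period $\tau$, and split its route cost into $p^q(\tau)$ and the remaining cost. All its tokens dated before $\tau$ have been paid. So the terms $p^q(\tau)$ add up to at most $D+Y$, and they vanish without backlogging.

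A demand closed outside an exploration has $\tau\ge t_q$, so its remaining cost is zero. For the plan of an exploration $E$, (1) gives
$$K(O)+\sum_{q\in Q}e^q_\tau(s^q)\le wz_E-w\sum_{q\notin Q}y_q+w\sum_{q\in Q}\phi_q .$$
Each demand is accepted at most once, so the right-hand sides add up to at most $wZ-wY+wY=wZ$. The total cost is at most $2D+Y+wZ$, or $D+wZ$ without backlogging. □

Fix an optimal solution with routes $\sigma^q$. Let $K^*$ be its ordering cost, let $h^*_q=h^q(\sigma^q)$, and let $H^*=\sum_qh^*_q$. Write $\sigma^q_{\rm end}$ for the last entry of $\sigma^q$. A token of $q$ is *incurred* if it is dated before $\sigma^q_{\rm end}$, and *avoided* otherwise. There are at most $H^*$ incurred tokens.

One optimal order may carry items that entered the root in many different periods. The next lemma replaces these periods by a single one.

**Lemma 4.** *There are periods $\rho_q\in[\sigma^q_1,\sigma^q_{\rm end}]$ such that the sets*
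$$R_v=\{\rho_q: q\text{ is located in the subtree of }v\}$$
*satisfy $\sum_vK_v|R_v|\le K^*$.*

*Proof.* Define the *origin* of an optimal order $(u,s)$ recursively. If $u$ is the root, it is $s$. Otherwise it is the origin of the last optimal order of the parent of $u$ that is not later than $s$. Let $\rho_q$ be the origin of the last order on $\sigma^q$.

The recursion for $\rho_q$ visits one order at each node $v_j$ of the path of $q$. By downward induction on $j$, its period lies in $[\sigma^q_j,\sigma^q_{\rm end}]$. This gives the range of $\rho_q$. All the visited orders have origin $\rho_q$, so $|R_v|$ is at most the number of optimal orders of $v$. □

Note that $R_u\subseteq R_v$ when $u$ is a descendant of $v$.

**Definition 1.** An exploration $E=(v,\tau)$ is *complete* if $n_E+z_E=K_v$. Its *horizon* $\lambda_E$ is then the date of the last token scanned. It is *good* if it is complete and

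- (a) $R_v\cap(\tau,\lambda_E]=\emptyset$;
- (b) $v$ becomes full in at most $\delta(v)$ periods of $[\tau,\lambda_E)$.

A deposit is *good* if it is made outside an exploration or by a good exploration.

Suppose a good exploration $E=(v,\tau)$ scans an avoided token of $q$. Then $\rho_q\le\sigma^q_{\rm end}\le\lambda_E$, so (a) gives
$$\sigma^q_1\le\rho_q\le\tau\qquad\text{and}\qquad\sigma^q_{\rm end}\le\lambda_E. \tag{2}$$

For each node $u$, cut the sequence of periods after every period in which $u$ becomes full. The resulting intervals are the *cycles* of $u$. The counter of $u$ receives at most $K_u$ deposits in each cycle.

**Lemma 5.** *Suppose a cycle of $u$ is disjoint from $R_u$ and receives a good deposit of an avoided token. Let the cycle begin in period $\tau'+1$. Then $(u,\tau')$ is a good exploration.*

*Proof.* Let the token belong to $q$, have date $\theta$, and be deposited in period $\tau$. If the deposit is made outside an exploration, then $\rho_q\le\sigma^q_{\rm end}\le\theta=\tau$. Otherwise $\rho_q\le\tau$ by (2). Since $\rho_q\in R_u$ and $(\tau',\tau]$ is contained in the cycle, we get $a_q\le\rho_q\le\tau'$. In particular $\tau'\ge1$, and $u$ was explored in period $\tau'$.

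After that exploration, $q$ was still open and the token was still unpaid. So the token was on the list but was not scanned. Hence $(u,\tau')$ is complete, with horizon at most $\theta$.

If the deposit is made outside an exploration, then $\theta=\tau$. The interval $(\tau',\tau]$ misses $R_u$, and $\tau'$ is the only period of $[\tau',\tau)$ in which $u$ becomes full. So (a) and (b) hold.

Otherwise the deposit is made by a good exploration $E=(v,\tau)$, where $v$ is a proper ancestor of $u$ and $\theta\le\lambda_E$. The interval $(\tau,\theta]$ misses $R_v\supseteq R_u$. Thus $(\tau',\theta]$ misses $R_u$, which gives (a). Whenever $u$ is full, so is $v$. Therefore $u$ becomes full in at most $\delta(v)$ periods of $[\tau,\theta)$, and in at most $1+\delta(v)\le\delta(u)$ periods of $[\tau',\theta)$. This gives (b). □

Let $\mathcal G$ be the set of good explorations, and let $P_0$ be the number of incurred tokens that are deposited.

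**Lemma 6.** $N\le K^*+P_0+\sum_{E\in\mathcal G}z_E$.

*Proof.* There are $N+\sum_{E\in\mathcal G}n_E$ good deposits. At most $P_0$ of them are of incurred tokens. By Lemma 4, at most $K^*$ of them fall in cycles that meet the corresponding set $R_u$. By Lemma 5, all the others fall in cycles that immediately follow good explorations. These cycles receive at most $\sum_{E\in\mathcal G}(n_E+z_E)$ deposits. The terms $n_E$ cancel. □

It remains to bound the values $z_E$. For a good exploration $E=(v,\tau)$, let $Q_E$ be the set of demands that have an avoided token set aside in $E$. Let $O_E$ be the set of orders later than $\tau$ on the optimal routes of these demands. By (2), $O_E$ contains no order of the root, and its orders lie in $(\tau,\lambda_E]$.

**Lemma 7.**
$$N\le K^*+\Big(1+\frac1w\Big)H^*+\sum_{E=(v,\tau)\in\mathcal G}\min\Big\{K_v,\frac{K(O_E)}{w}\Big\}.$$

*Proof.* Fix $E=(v,\tau)\in\mathcal G$, and let $P_E$ be the number of incurred tokens it sets aside. The demands outside $Q_E$ have total penalty at most $P_E$. By (2) and Lemma 1, each $q\in Q_E$ has a route that starts at $\tau$, has remaining cost at most $h^*_q$, and uses only orders of period $\tau$ and orders of $O_E$.

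Reject the demands outside $Q_E$. For each $q\in Q_E$, either take this route or reject $q$, whichever contributes less to the sums in (1). This plan shows that
$$wz_E\le K(O_E)+wP_E+\sum_{q\in Q_E}\min\{wy_q,\,(h^*_q-w\phi_q)^+\}. \tag{3}$$
The term of $q$ in the last sum equals
$$\min\{h^*_q,\,w(\phi_q+y_q)\}-\min\{h^*_q,\,w\phi_q\}.$$
After $E$, either $q$ is closed or its fund has become $\phi_q+y_q$. Funds never decrease, so the terms of $q$ over all good explorations add up to at most $h^*_q$.

No token is deposited or set aside twice, so $P_0+\sum_EP_E\le H^*$. Now substitute into Lemma 6, using for each $E$ either (3) or the bound $z_E\le K_v$. □

Condition (b) limits the overlap of the sets $O_E$.

**Lemma 8.** *For every order $(u,s)$ and node $v$, at most $\delta(v)$ good explorations $E$ of $v$ have $(u,s)\in O_E$.*

*Proof.* All such explorations take place before $s$. Let $E=(v,\tau)$ be the earliest. Since $s\le\lambda_E$, they all take place in $[\tau,\lambda_E)$, and (b) applies. □

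**Theorem 1.** *On trees of depth $k$ with the costs of Section 2, the algorithm of Section 4, with $w=k$ and exact plans, is $(3k+1)^2/2$-competitive.*

*Proof.* We charge the last sum of Lemma 7 to optimal orders. Consider $E=(v,\tau)\in\mathcal G$. If $O_E$ contains an order of $v$, charge $K_v$ to one such order.

Otherwise, every order of $O_E$ belongs to a proper descendant of $v$. Indeed, the routes in question pass through $v$ and are nondecreasing, so an order later than $\tau$ above $v$ would force one at $v$. In this case, charge $K_u/w$ to each $(u,s)\in O_E$.

By Lemma 8, an optimal order $(u,s)$ is charged at most
$$K_u\Big(\delta(u)+\frac1w\sum_{j<\delta(u)}j\Big).$$
Hence
$$N\le\Big(1+k+\frac{k(k-1)}{2w}\Big)K^*+\Big(1+\frac1w\Big)H^*. \tag{4}$$
For $w=k$ this is at most $\frac{3k+1}{2}\,\mathrm{OPT}$. By Lemma 3, the algorithm pays at most $(3k+1)N$. □

## 6. Polynomial running time

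Assume that the cost functions are given by tables. The tokens form polynomially many blocks, one for each demand and date. The deposits of a block can be made in bulk. Since $z$ is monotone, the stopping point among its set-aside tokens can be found by binary search. So only the planning problem needs attention.

### 6.1. One warehouse

Let $k=2$. A demand located at the warehouse has a single route in the planning problem and is handled on its own. The rest of the problem splits by retailer. For a route $(\tau,s)$, we replace the remaining cost in (1) by
$$\tilde e^q(s)=2\max\{f^q_1(\tau,s)+p^q(s)-p^q(\tau),\ g^q(s)\}.$$
This lies between the remaining cost and twice that cost, and is a multiple of $w$ when finite.

**Lemma 9.** *The modified planning problem can be solved exactly in polynomial time.*

*Proof.* Fix a retailer $i$, and let $c_q(s)=\min\{wy_q,(\tilde e^q(s)-w\phi_q)^+\}$. We must choose a set $S\subseteq[\tau,T]$ containing $\tau$ to minimize
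$$K_i(|S|-1)+\sum_q\min_{s\in S}c_q(s).$$
The function $\tilde e^q$ is the maximum of a nondecreasing and a nonincreasing function. So there is a period $m_q$ such that $c_q$ is nonincreasing up to $m_q$ and nondecreasing from then on. Demand $q$ therefore needs only the last element of $S$ not after $m_q$, or the first one after it.

The problem is thus a shortest path problem from $\tau$ to $T+1$. Put $c_q(T+1)=\infty$. The arc $(s,s')$ has length
$$\sum_{q:\ s\le m_q<s'}\min\{c_q(s),c_q(s')\},$$
plus $K_i$ if $s'\le T$. □

**Theorem 2.** *Online OWMR with the costs of Section 2 has a deterministic polynomial-time algorithm that is 16-competitive, and 10-competitive if backlogging is forbidden.*

*Proof.* Use the modified plans with $w=3$. Lemma 3 remains valid because $\tilde e^q$ overestimates the remaining cost. In (3), $h^*_q$ becomes $2h^*_q$, so the coefficient of $H^*$ in Lemma 7 becomes $1+2/w$. The other lemmas are unchanged.

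The sets $O_E$ contain only retailer orders. An order of retailer $i$ can lie in $O_E$ only if $E$ explores $i$ or the warehouse. By Lemma 8, it lies in at most $2+1$ of these sets. Hence
$$N\le\Big(1+\frac3w\Big)K^*+\Big(1+\frac2w\Big)H^*\le2\,\mathrm{OPT}.$$
Lemma 3 bounds the cost by $8N$, or by $5N$ without backlogging. □

### 6.2. Any number of echelons

For general $k$ we relax the planning problem. There is a variable $x_{us}\ge0$ for each order with $s>\tau$. Each demand has a measure $\mu_q$ on its finite-cost routes $S$ with $S_1=\tau$, of total mass $|\mu_q|\le1$. The relaxation is
$$
\begin{aligned}
\text{minimize}\quad&\sum_{u,s}K_ux_{us}+\sum_q\Big[\Big(\int e^q_\tau\,d\mu_q-w\phi_q\Big)^++wy_q(1-|\mu_q|)\Big]\\
\text{subject to}\quad&\mu_q(S_j=s)\le x_{v_js}\qquad\text{for all }q,\ j\text{ and }s>\tau .
\end{aligned}
$$
A route is a path in a layered network, and its cost is a sum over arcs. So the relaxation is a linear program of polynomial size, with one flow for each demand.

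Let $\Pi'(y)$ be its value, and redefine $z(y)=\lceil\Pi'(y)/w\rceil$. We still have $z(0)=0$, and a unit increase of a penalty increases $z$ by 0 or 1. Since $\Pi(y)$ is a multiple of $w$ and $\Pi'(y)\le\Pi(y)$, we also have $wz(y)\le\Pi(y)$.

To obtain a plan, accept the demands with $|\mu_q|\ge1/2$. The orders are chosen by moving periods to neighboring orders of the parent, an idea used by Becchetti et al. (2009).

Let $\eta=13^{-k}$. Let $B_u$ be the set of periods $s>\tau$ at which $\lfloor\eta^{-1}\sum_{\tau<r\le s}x_{ur}\rfloor$ increases. Then $|B_u|\le\eta^{-1}\sum_sx_{us}$, and $B_u$ meets every interval $I\subseteq(\tau,T]$ with $\sum_{s\in I}x_{us}\ge\eta$.

For each node $a$, put $B_{a,a}=B_a$. For a proper descendant $u$ of $a$ with parent $u'$, define $B_{a,u}$ as follows. For each $s\in B_u$, include the last element of $B_{a,u'}$ not after $s$ and the first one not before $s$, when they exist. Node $u$ books orders in $\bigcup_aB_{a,u}$. These orders cost at most $2k\eta^{-1}\sum_{u,s}K_ux_{us}$ in total. Each accepted demand takes its cheapest available route starting at $\tau$.

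**Lemma 10.** *Let $v_i,\dots,v_j$ be part of the path of an accepted demand $q$. Let $I\subseteq[\tau,T]$ be an interval with $\mu_q(S_b\in I)\ge\eta$ for $i\le b\le j$. Then these nodes all order in a common period of $I$.*

*Proof.* If $\tau\in I$, take $\tau$. Otherwise $I$ meets every $B_{v_b}$. If $I$ meets both $B_{v_i,v_{b-1}}$ and $B_{v_b}$, then it meets $B_{v_i,v_b}$. By induction it meets $B_{v_i,v_j}$, which is contained in every $B_{v_i,v_b}$. □

Put $\eta_\ell=13^{\ell-1}\eta$.

**Lemma 11.** *Let $q$ be accepted, let $i\le j$, and let $\mu\le\mu_q$ have mass at least $\eta_{j-i+1}$. Then there are periods $s_i\le\dots\le s_j$, with $v_b$ ordering in $s_b$, such that:*

- *(i) each $s_b$ lies between the minimum and the maximum of $S_b$ on the support of $\mu$;*
- *(ii) for $i\le b<j$, either $s_b=s_{b+1}$ or $\mu_q\big([s_b,s_{b+1}]\subseteq[S_b,S_{b+1}]\big)\ge\eta$.*

*Proof.* We use induction on $\ell=j-i+1$. For $i\le b<j$, let $M_b=\max\{\eta_{b-i+1},\eta_{j-b}\}$.

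Suppose first that $\mu(S_b\le\theta<S_{b+1})\ge3M_b$ for some $b$ and $\theta$. Let $\nu$ be the restriction of $\mu$ to this event. Apply the induction hypothesis to $i,\dots,b$, using the part of $\nu$ of mass $M_b$ with the largest values of $S_b$. Apply it also to $b+1,\dots,j$, using the part of mass $M_b$ with the smallest values of $S_{b+1}$. The mass of a route may be split to form these parts.

By (i), $s_b\le\theta<s_{b+1}$. Also $\nu(S_b>s_b)\le M_b$ and $\nu(S_{b+1}<s_{b+1})\le M_b$. The remaining routes of $\nu$ have mass at least $M_b\ge\eta$, which gives (ii) at $b$.

Now suppose there are no such $b$ and $\theta$. This includes the case $\ell=1$. Let $\alpha=\min S_j$ and $\beta=\max S_i$ over the support of $\mu$. A route with $S_i<\alpha$ has $S_b\le\alpha-1<S_{b+1}$ for some $b$. A route with $S_j>\beta$ has $S_b\le\beta<S_{b+1}$ for some $b$. These two kinds of routes have total mass at most
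$$6\sum_bM_b\le12\sum_{r=1}^{\ell-1}\eta_r=\eta_\ell-\eta .$$
So routes of mass at least $\eta$ satisfy $\alpha\le S_i\le S_j\le\beta$. Lemma 10 gives a common order period in $[\alpha,\beta]$, and we set every $s_b$ equal to it. Property (i) holds because $\min S_b\le\alpha$ and $\beta\le\max S_b$. □

**Theorem 3.** *On trees of depth $k$ with the costs of Section 2, there is a deterministic polynomial-time $O(k^3 13^k)$-competitive algorithm.*

*Proof.* Let $q$ be accepted. Remove from $\mu_q$ the mass $1/8$ with the smallest values of $S_m$, and the mass $1/8$ with the largest. What remains has mass at least $1/4\ge\eta_k$, so Lemma 11 gives a route $s$. By (i), $s_1=\tau$.

By (ii), $f^q_b(s_b,s_{b+1})\le\eta^{-1}\int f^q_b(S_b,S_{b+1})\,d\mu_q$. By (i), both $\mu_q(S_m\le s_m)$ and $\mu_q(S_m\ge s_m)$ are at least $1/8$. So $g^q(s_m)$ and $p^q(s_m)-p^q(\tau)$ are at most $8\le\eta^{-1}$ times the corresponding integrals. Thus $e^q_\tau(s)\le\eta^{-1}\int e^q_\tau\,d\mu_q$.

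With $\gamma=2k13^k$, the plan of an exploration $E$ therefore satisfies
$$\sum_{q\notin Q}y_q\le2z_E,\qquad K(O)+\sum_{q\in Q}e^q_\tau(s^q)\le\gamma w\Big(z_E+\sum_{q\in Q}\phi_q\Big).$$
At most $3\bar K$ tokens are now paid per period, so Lemma 2 still holds. In the proof of Lemma 3 we get $Y\le2Z$, and the total cost is at most
$$2D+Y+\gamma w(Z+Y)\le(2k+2+3\gamma w)N .$$
Inequality (3) needs only $wz\le\Pi$, so (4) still holds. Taking $w=1$ gives $N=O(k^2)\,\mathrm{OPT}$, and the theorem follows. □

## 7. The time-reversed problem

Reversing time turns OWMR into a *collection* problem. An item appears at a retailer, is later shipped to the warehouse, and is finally dispatched from there, by period $T$. Shipments and dispatches have setup costs, and the item pays holding costs at both places. Offline, this is the same problem as OWMR without backlogging. Online, an item and its costs are revealed when it appears.

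The construction below uses nested intervals, in the spirit of the lower bound of Fotakis (2008) for online facility location.

**Theorem 4.** *Every randomized online algorithm for the collection problem has competitive ratio $\Omega(\log T/\log\log T)$ against an oblivious adversary. This holds with one retailer and item-specific holding costs that are additive over periods.*

*Proof.* Let $b\ge2$ be an integer. A dispatch costs $b$ and a shipment costs $1/(b^2+1)$. All costs can be scaled to integers.

An interval of level 0 is a single period. An interval $J$ of level $\ell\ge1$ consists of $b$ initial periods, followed by intervals $J_b,J_{b-1},\dots,J_1$ of level $\ell-1$, in this order. An interval of level $b$ has at most $(2b)^b$ periods. So we can take $b=\Omega(\log T/\log\log T)$.

There are $b$ rounds, starting with an interval of level $b$. In the round on $J$, draw $X$ uniformly and independently from $\{1,\dots,b\}$. For $i=1,\dots,X$, item $i$ appears in the $i$-th period of $J$, with these costs:

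- Keeping it at the retailer beyond that period costs 1, regardless of how long it stays.
- Holding it at the warehouse is free until the period just before $J_i$, and costs $b$ for each later step.

The next round takes place on $J_X$.

Offline, in each round we ship items $1,\dots,X-1$ when they appear and keep item $X$ at the retailer. In the final interval of level 0, we ship the kept items and dispatch everything. This period precedes $J_i$ for all $i<X$ in every round, so there is no warehouse holding cost. Hence $\mathrm{OPT}\le b+b+1\le3b$.

Now fix a deterministic online algorithm and the history before a round. Its decision on item $i$, in the period when that item appears, is the same for all $X\ge i$.

If it keeps the item, it pays 1 whenever $X\ge i$, which has probability $(b-i+1)/b$. If it ships the item, consider the event $X=i$, which has probability $1/b$. The algorithm then pays at least $b$, either for holding this item or for a dispatch in $J$ before $J_X$. In both cases item $i$ accounts for expected cost at least $(b-i+1)/b$.

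No cost is counted twice, because the sets $J\setminus J_X$ of different rounds are disjoint. Each round thus costs at least $(b+1)/2$ in expectation, and the total is at least $b^2/2$. By averaging, every randomized algorithm has ratio at least $b/6$ on some instance. □

## References

Ahmadian, S., Chawla, S., Kumar, R., Purohit, M., and Zhang, S. (2026). Multi-Level Aggregation via Dual Fitting: An O(D)-Competitive Algorithm. arXiv:2608.04258.

Azar, Y. and Iluz, L. (2026). Beyond Monotone Delays for Multi-Level Aggregation. arXiv:2607.04317.

Azar, Y. and Lewkowicz, S. (2025). Online Joint Replenishment Problem with Arbitrary Holding and Backlog Costs. arXiv:2507.16096.

Azar, Y. and Touitou, N. (2019). General Framework for Metric Optimization Problems with Delay or with Deadlines. In *Proceedings of FOCS*.

Azar, Y. and Touitou, N. (2020). Beyond Tree Embeddings – a Deterministic Framework for Network Design with Deadlines or Delay. In *Proceedings of FOCS*.

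Becchetti, L., Marchetti-Spaccamela, A., Vitaletti, A., Korteweg, P., Skutella, M., and Stougie, L. (2009). Latency-Constrained Aggregation in Sensor Networks. *ACM Transactions on Algorithms*, 6(1).

Bienkowski, M., Böhm, M., Byrka, J., Chrobak, M., Dürr, C., Folwarczný, L., Jeż, Ł., Sgall, J., Thang, N. K., and Veselý, P. (2020). Online Algorithms for Multilevel Aggregation. *Operations Research*, 68(1).

Bienkowski, M., Byrka, J., Chrobak, M., Jeż, Ł., Nogneng, D., and Sgall, J. (2014). Better Approximation Bounds for the Joint Replenishment Problem. In *Proceedings of SODA*, p. 42–54.

Buchbinder, N., Feldman, M., Naor, J., and Talmon, O. (2017). O(depth)-Competitive Algorithm for Online Multi-level Aggregation. In *Proceedings of SODA*.

Buchbinder, N., Kimbrel, T., Levi, R., Makarychev, K., and Sviridenko, M. (2008). Online Make-to-Order Joint Replenishment Model: Primal Dual Competitive Algorithms. In *Proceedings of SODA*, p. 952–961.

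Fotakis, D. (2008). On the Competitive Ratio for Online Facility Location. *Algorithmica*, 50(1).

Gayon, J.-P., Massonnet, G., Rapine, C., and Stauffer, G. (2017). Fast Approximation Algorithms for the One-Warehouse Multi-Retailer Problem Under General Cost Structures and Capacity Constraints. *Mathematics of Operations Research*, 42(3).

Levi, R., Roundy, R. O., and Shmoys, D. B. (2006). Primal-Dual Algorithms for Deterministic Inventory Problems. *Mathematics of Operations Research*, 31(2):267–284.

Levi, R., Roundy, R. O., Shmoys, D. B., and Sviridenko, M. (2008). A Constant Approximation Algorithm for the One-Warehouse Multiretailer Problem. *Management Science*, 54(4):763–776.

McMahan, J. (2021). A D-competitive Algorithm for the Multilevel Aggregation Problem with Deadlines. arXiv:2108.04422.

Moseley, B., Niaparast, A., and Ravi, R. (2025). Putting Off the Catching Up: Online Joint Replenishment Problem with Holding and Backlog Costs. In *Proceedings of SODA*. arXiv:2410.18535.

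Pedrosa, L. L. C. (n.d.). A Primal-Dual Approximation Algorithm for the One-Warehouse Multiple-Retailer Problem. Institute of Computing, University of Campinas.

Shmoys, D., Suriyanarayana, V., and Umboh, S. W. (2026). Improved Online Algorithms for Inventory Management Problems with Holding and Delay Costs: Riding the Wave Makes Things Simpler, Stronger, & More General. In *Proceedings of SODA*.

Stauffer, G. (2018). Approximation Algorithms for k-Echelon Extensions of the One Warehouse Multi-Retailer Problem. *Mathematical Methods of Operations Research*, 88.
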